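# Nonlinear Policies Are No Worse Than Linear Ones: Sharp Error Bounds for Linear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a linear system from one bounded trajectory, when the input is an arbitrary causal policy plus i.i.d. excitation. Li et al. (2023) bounded the least squares error in this setting. We determine the optimal dependence of the error on the dimensions, the noise parameters and the trajectory bound. A debiased estimator attains it, even in Frobenius norm. For each system, its mean squared error under any policy is asymptotically at most that of least squares under the least informative stabilizing *linear* policy with the same power budget. This comparison has constant one and allows singular process noise. We also find the exact worst-case order of the least squares error, which is larger by a factor exceeding the square root of the dimension. Finally, the trajectory bound can be removed from the leading term exactly for controllable single-input systems.

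## 1. Introduction

We wish to estimate $\theta_*=(A_*,B_*)$ from a single trajectory of
$$x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad u_t=\tilde u_t+\eta_t. \tag{1}$$
Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the noises $w_t,\eta_t$ are i.i.d. and bounded. The nominal input $\tilde u_t$ may be any function of the past that keeps $z_t=(x_t^\top,u_t^\top)^\top$ in a ball of radius $b_z$. This model covers safe learning with robust model predictive control (RMPC), barrier functions and safety filters.

Let $\sigma_w^2,\sigma_\eta^2$ be lower bounds on the noise covariances, and let $w_{\max}=\bar w\sigma_w$ and $\bar\eta\sigma_\eta$ bound the noise norms. Put
$$d=n+m,\qquad \beta=\max(\bar w,\bar\eta),\qquad \chi=b_z^2/(\sigma_w\sigma_\eta).$$
The main theorem of Li et al. (2023) controls the spectral-norm error of least squares with probability $1-3\delta$. It needs at least $T\gtrsim d\beta^4\log(\chi/\delta)$ samples, and its error bound is at least of order
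$$\bar w\bar\eta\beta^2\cdot\frac{b_z\bar w}{\sigma_\eta}\sqrt{\frac{d\log(\chi/\delta)}{T}}. \tag{2}$$
Necessarily $\bar w\ge\sqrt n$ and $\bar\eta\ge\sqrt m$. So for $m=n$, the coefficient of $b_z/(\sigma_\eta\sqrt T)$ in (2) is at least of order $d^3$.

*Questions: which factors in (2) are necessary? Can a nonlinear policy make a given system harder to identify than every linear policy does?*

**Contributions.**

1. We give an estimator whose Frobenius error is
$$O\Big(\frac{\bar w}{\sigma_\eta}\sqrt{\frac{(b_z^2+n\sigma_\eta^2+m\sigma_w^2)\log(1/\delta)}{T}}\Big),$$
and a minimax lower bound with the same dependence on all model parameters. If $m\le n$ and $\sigma_\eta\le\sigma_w$, the rate is simply $b_z\bar w/(\sigma_\eta\sqrt T)$.
2. For every system, we bound the error under arbitrary policies by the error under linear policies, with asymptotic constant one. Controllability replaces the assumption of nonsingular process noise.
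3. For least squares itself, we remove the factor $\bar w\bar\eta\beta^2$ from (2) and reduce the sample requirement to $\tilde O(d+\beta^2)$. A nonlinear policy shows that the remaining bound is tight at constant confidence.
4. We characterize the systems for which the factor $b_z$ is unavoidable.

**Related works.**

*System identification.* Li et al. (2023) use the small-ball method of Simchowitz et al. (2018). Musavi et al. (2026) extend that approach to analytic nonlinear systems, with non-explicit small-ball constants. Zhou and Tu (2026) show that least squares attains the Frobenius risk predicted by the central limit theorem, up to constants, for stable autonomous linear systems. Our benchmark is the same quantity, but we show that least squares misses it under nonlinear feedback. Set membership can achieve error $\tilde O(1/T)$ when the noise has enough mass near the boundary of its support (Li et al., 2024; Zeng et al., 2025). Our lower bound rules this out under the present assumptions.

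*Adaptive regression.* Correcting least squares with predictable weights, chosen recursively to shrink a bias matrix, is due to Deshpande et al. (2018). Khamaru et al. (2021) develop this idea and show that unrestricted adaptivity can inflate a normalized squared error by $d\log T$; see also Lin et al. (2023). Our addition is a choice of weights whose variance is bounded, with constant one, by inverse Gram matrices that are not yet known when the weights are chosen. Our bad policy for least squares uses the mechanism of the examples of Lai and Wei (1982) and Khamaru et al. (2021).

*Linear quadratic control.* Extracting a stabilizing gain from a feasible state-input covariance is familiar from the semidefinite formulation of LQR (e.g., Cohen et al., 2018). We apply it to empirical covariances. Jedra and Proutiere (2022) use self-normalized martingales to bound Gram matrices from below under adaptive inputs, as we do in Lemma 3.4.

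**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants. We write $v^{(i)}$ for a coordinate of $v$, and $\Gamma_{xx},\Gamma_{ux},\Gamma_{uu}$ for the blocks of a $d\times d$ matrix. Throughout, $0<\delta<1/3$.

## 2. Problem formulation

The initial state is deterministic and the two noise sequences are independent. Let
$$\mathcal F_t^-=\sigma(w_s,\eta_s:s<t),\qquad \mathcal F_t=\sigma(\mathcal F_t^-,\eta_t).$$
A policy is any choice of $\mathcal F_t^-$-measurable inputs $\tilde u_t$.

**Assumption 2.1.** Almost surely, $\|z_t\|\le b_z$ for all $t$.

**Assumption 2.2.** The $w_t$ are i.i.d. and centered, with $\|w_t\|\le w_{\max}$ and covariance $\Sigma_w\succeq\sigma_w^2I$, where $\sigma_w\ge0$. The pair $(A_*,[B_*,\Sigma_w^{1/2}])$ is controllable.

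**Assumption 2.3.** The $\eta_t$ are i.i.d. and centered, with $\|\eta_t\|\le\bar\eta\sigma_\eta$ and covariance $\Sigma_\eta\succeq\sigma_\eta^2I\succ0$.

These assumptions are in force throughout. When $\sigma_w>0$, controllability is automatic and they are the assumptions of Li et al. (2023). Without controllability, a trajectory started at zero stays in a proper subspace and cannot identify $A_*$.

The vectors $\theta_*z_t=\mathbb E[x_{t+1}|\mathcal F_t]$ and $\tilde z_t=(x_t^\top,\tilde u_t^\top)^\top=\mathbb E[z_t|\mathcal F_t^-]$ have norm at most $b_z$. Also $b_z^2\ge\mathbb E\|z_1\|^2\ge n\sigma_w^2+m\sigma_\eta^2$. When $\sigma_w>0$, this gives $\chi\ge2$, and we define
$$\kappa=\frac{b_z^2}{\sigma_w^2\sigma_\eta^2},\qquad \tau_0=\frac n{\sigma_w^2}+\frac m{\sigma_\eta^2}+\kappa .$$

**The linear benchmark.** Write
$$\Phi(X,K,S)=\begin{bmatrix}X&XK^\top\\KX&KXK^\top+S\end{bmatrix},\qquad \Pi=[-K,\ I].$$
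For $X,S\succ0$,
$$\Phi(X,K,S)^{-1}=\operatorname{diag}(X^{-1},0)+\Pi^\top S^{-1}\Pi. \tag{3}$$

Let $F=A_*+B_*K$ and $\Omega=\Sigma_w+B_*\Sigma_\eta B_*^\top$. For every $K$,
$$v^*\Omega v>0\quad\text{for each left eigenvector }v\text{ of }F. \tag{4}$$
Otherwise $v$ would be a left eigenvector of $A_*$ annihilating $[B_*,\Sigma_w^{1/2}]$.

Call $K$ *stabilizing* if $F$ has spectral radius below one. The policy $u_t=Kx_t+\eta_t$ then has stationary covariance
$$\Gamma_K=\Phi(X_K,K,\Sigma_\eta),\qquad X_K=FX_KF^\top+\Omega,$$
which is positive definite by (4). Under this policy, the limiting distribution of $\sqrt T$ times the least squares error has second moment $\operatorname{tr}\Sigma_w\operatorname{tr}\Gamma_K^{-1}$. Define
$$\tau(p)=\sup\{\operatorname{tr}\Gamma_K^{-1}:\ K\text{ stabilizing},\ \operatorname{tr}\Gamma_K\le p\},\qquad\sup\emptyset=0 .$$
If $\sigma_w>0$, then (3) gives
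$$\frac{\|K\|_F^2}{\|\Sigma_\eta\|}\le\operatorname{tr}\Gamma_K^{-1}\le\frac n{\sigma_w^2}+\frac{m+\|K\|_F^2}{\sigma_\eta^2}. \tag{5}$$
Since $\sigma_w^2\|K\|_F^2\le\operatorname{tr}\Gamma_K$, it follows that $\tau((1+\epsilon)b_z^2)\le(1+\epsilon)\tau_0$ for $\epsilon\ge0$.

**The estimators.** The least squares estimator $\hat\theta$ minimizes $\sum_{t=0}^{T-1}\|x_{t+1}-\theta z_t\|^2$.

For the debiased estimator, choose a block length $L$ and set $N=\lfloor(T-1)/L\rfloor-1$. For $j=0,\dots,N$, put
$$\mathcal I_j=\{jL+1,\dots,(j+1)L\},\qquad G_j=\sum_{t\in\mathcal I_j}z_tz_t^\top,\qquad W_j=\sum_{i\le j}G_i,\qquad P_{j+1}=\sqrt N\,W_j^{-1}.$$
Starting from $Q_0=0$, define for $j=1,\dots,N$ and $t\in\mathcal I_j$
$$h_t=Q_{j-1}^\top P_jz_t\ \mathbf 1\Big\{\sum_{s\in\mathcal I_j,\,s\le t}z_s^\top P_jz_s\le1\Big\},\qquad a_j=\mathbf 1\{\operatorname{tr}(P_jG_j)\le1\},$$
$$Q_j=Q_{j-1}+a_jI-\sum_{t\in\mathcal I_j}z_th_t^\top .$$
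Set $h_t=0$ at all other times, let $N_+=\sum_ja_j$, and define
$$\check\theta=\hat\theta+\frac1{N_+}\sum_t(x_{t+1}-\hat\theta z_t)h_t^\top. \tag{6}$$
If $G_0$ is singular, set all $h_t$ and $a_j$ to zero. If $N_+=0$, set $\check\theta=\hat\theta$.

Each $h_t$ is $\mathcal F_t$-measurable. The estimator uses only $L$ and the observed states and inputs. It does not need the policy or the values of $\eta_t$.

## 3. System identification error bounds

Let $\hat p=\max_j\operatorname{tr}G_j/L$ be the largest mean power in a block. Always $\hat p\le b_z^2$.

**Theorem 3.1 (Estimation error bound).** *The following hold for every policy.*

*(a) Suppose $\sigma_w>0$, $L\ge C(d\log\chi+\beta^2\log(dT/\delta))$ and $N\ge Cd^2\log^2(T\chi)$. With probability at least $1-\delta$,*
$$\|\check\theta-\theta_*\|_F\le Cw_{\max}\sqrt{\frac{\tau_0\log(1/\delta)}T}.$$

*(b) Allow $\sigma_w=0$. For each $\epsilon\in(0,1]$ there is $r\in(0,b_z^2]$, depending only on $\epsilon,\theta_*,\Sigma_w,\Sigma_\eta,b_z$, with the following property. If*
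$$L\ge C(b_z^2/r)^2\log(T/\delta),\qquad N\ge C\epsilon^{-4}d^2\log^2\frac{Tb_z^2}{r\delta},$$
*then there is an event $\mathcal E$ of probability at least $1-\delta$ such that, for all $p>0$,*
$$\mathbb E\big[\|\check\theta-\theta_*\|_F^2\,\mathbf 1_{\mathcal E\cap\{\hat p\le p\}}\big]\le(\operatorname{tr}\Sigma_w+C\epsilon w_{\max}^2)\,\frac{\tau((1+\epsilon)p)}T .$$
*When $\sigma_w>0$, one may take $r=\epsilon/(24\kappa)$.*

**Theorem 3.2 (Least squares).** *Suppose $\sigma_w>0$ and $T\ge C(d\log\chi+\beta^2\log(d/\delta))$. For every policy, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta_*\|\le\frac{Cb_z}{\sigma_w\sigma_\eta}\sqrt{\frac{\|\Sigma_w\|\,d\log\chi+w_{\max}^2\log(n/\delta)}T}.$$

**Theorem 3.3 (Lower bounds).** *Let $x_0=0$.*

*(a) Suppose $w_t$ has density $\psi^2$, where $\psi$ is $C^1$ and compactly supported. Let $\mathcal J=4\int\nabla\psi\nabla\psi^\top$. If $u_t=Kx_t+\eta_t$ with $K$ stabilizing, then for every estimator $\bar\theta$ and every neighborhood $\mathcal U$ of $\theta_*$,*
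$$\liminf_{T\to\infty}\ \sup_{\theta\in\mathcal U}T\,\mathbb E_\theta\|\bar\theta-\theta\|_F^2\ge\operatorname{tr}\mathcal J^{-1}\operatorname{tr}\Gamma_K^{-1}.$$

*(b) Fix parameters with $n\ge2$, $\sigma_w>0$, $\bar w^2\ge16n$, $\bar\eta^2\ge m$ and $b_z\ge4(w_{\max}+\sigma_\eta\sqrt m)$. There are noise laws, a gain $K$ and a neighborhood $\mathcal U$ on which Assumptions 2.1–2.3 hold, such that the limit inferior in (a) is at least $cw_{\max}^2\tau_0$. With the spectral norm, it is at least $cw_{\max}^2\kappa$.*

*(c) Suppose in addition that $n\ge\max(m,3)$, $\sigma_\eta\le\sigma_w$ and $b_z\ge Cn\sigma_\eta$. For the same noise laws, $\theta_*=0$ and arbitrarily large $T$, there is a policy satisfying Assumption 2.1 under which*
$$\mathbb P\Big(\|\hat\theta-\theta_*\|\ge c\,\frac{b_z\bar w}{\sigma_\eta}\sqrt{\frac{d\log\chi}T}\Big)\ge\frac12 .$$

Since $\|\Sigma_w\|\le w_{\max}^2$, Theorem 3.2 improves (2) by a factor of order at least $\bar w\bar\eta\beta^2$, with the same estimator and assumptions. For example, suppose $m=n$, $\beta^2\asymp d$ and $\|\Sigma_w\|\asymp\sigma_w^2$. Up to logarithms, the dimension factor drops from $d^3$ to $\sqrt d$, and the sample requirement drops from $d^3$ to $d$.

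Theorem 3.1(a) goes beyond what any analysis of least squares can give. In the setting of Theorem 3.3(c) we have $\tau_0\le3\kappa$, so $\check\theta$ beats $\hat\theta$ by a factor of order $\sqrt{d\log\chi}$. By Theorem 3.3(b), the coefficient $w_{\max}\sqrt{\tau_0}$ is optimal; Corollary 4.1 states the upper bound in the same mean squared loss. The sample requirement is $\tilde O(d^2\beta^2)$. Because $d\le2\beta^2$, this is no larger than that of Li et al. (2023), up to logarithms.

Theorem 3.1(b) answers the second question. Given $\Sigma_w\succ0$, a smoothly truncated and rescaled Gaussian has covariance $\Sigma_w$ and has $\mathcal J^{-1}$ arbitrarily close to $\Sigma_w$. For such noise, Theorem 3.3(a) shows that our benchmark is arbitrarily close to the statistical limit under linear policies. Note that the benchmark constrains the mean power of a linear policy, and not its peak amplitude.

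### 3.1 Proofs of Theorems 3.1 and 3.2

The proofs rest on three lemmas, established in Sections 3.2–3.4. In the first two, $\Gamma=L^{-1}\sum z_tz_t^\top$, where the sum runs over any fixed $L$ consecutive positive times.

**Lemma 3.4 (Excitation).** *If $\sigma_w>0$ and $L\ge C(d\log\chi+\beta^2\log(d/\delta))$, then with probability at least $1-\delta$,*
$$\|\Gamma^{-1}\|\le24\kappa,\qquad\operatorname{tr}\Gamma^{-1}\le16\tau_0 .$$

**Lemma 3.5 (Comparison with a linear policy).** *For each $\epsilon\in(0,1]$ there is $r$, of the form stated in Theorem 3.1(b), such that the following holds. If $L\ge C(b_z^2/r)^2\log(1/\delta)$, then with probability at least $1-\delta$,*
$$\Gamma\succeq rI\quad\text{and}\quad(1+\epsilon)\Gamma\succeq\Gamma_K\ \text{ for some (random) stabilizing }K.$$
*Moreover, the function $\tau$ is finite and right-continuous.*

**Lemma 3.6 (Weights).** *For any sequence $z_t$ such that all $G_j$ are invertible,*
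$$\sum_th_th_t^\top+\sqrt N\,Q_N^\top W_N^{-1}Q_N\preceq\sum_{j=1}^Na_jG_j^{-1},\qquad N-N_+\le2\sqrt N\log\frac{\det W_N}{\det G_0}.$$

We also need two martingale inequalities, proved in Appendix A. In both, $\xi_1,\dots,\xi_L$ are martingale differences in $\mathbb R^q$.

**Lemma 3.7.** *Suppose $\|\xi_t\|\le R$ and the conditional covariance of $\xi_t$ is at most $\nu I$, where $\nu\le R^2$. Let $y_t\in\mathbb R^k$ be predictable with $\|y_t\|\le b$. For $\lambda>0$, put*
$$U=\lambda I+\sum y_ty_t^\top,\qquad Z=\sum y_t\xi_t^\top,\qquad M=Z^\top U^{-1}Z,\qquad\Lambda=k\log(1+Lb^2/\lambda).$$
*With probability at least $1-2\delta$,*
$$\operatorname{tr}M\le R^2(\Lambda+4\log(1/\delta)),\qquad\|M\|\le6\nu\Lambda+24R^2\log(q/\delta).$$

**Lemma 3.8 (after Pinelis, 1994).** *Suppose $\|\xi_t\|\le c_t$, where the $c_t$ are predictable and $\sum c_t^2\le v$ for a constant $v$. Then $\|\sum\xi_t\|\le\sqrt{2v\log(2/\delta)}$ with probability at least $1-\delta$.*

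Below, a constant multiple of $\delta$ in a failure probability is absorbed by rescaling $\delta$. Let $V=\sum_{t<T}z_tz_t^\top$, and form $M$ as in Lemma 3.7 from the $T$ pairs $(z_t,w_t)$. If $V\succeq\lambda I$, then $V^{-1}\preceq2(V+\lambda I)^{-1}$, so
$$(\hat\theta-\theta_*)V(\hat\theta-\theta_*)^\top\preceq2M. \tag{7}$$

**Proof of Theorem 3.2.** Lemma 3.4, applied to times $1,\dots,T-1$, gives $V\succeq\lambda I$ with $\lambda=(T-1)/(24\kappa)$. By (7), $\|\hat\theta-\theta_*\|^2\le2\|M\|/\lambda$. Now apply Lemma 3.7 with $\nu=\|\Sigma_w\|$ and $R=w_{\max}$. Since $b_z^2\kappa=\chi^2$, we have $\Lambda\le d\log(1+48\chi^2)\lesssim d\log\chi$. ∎

**Proof of Theorem 3.1.** Since $\sum z_th_t^\top=N_+I-Q_N$, definition (6) gives
$$N_+(\check\theta-\theta_*)=\sum_tw_th_t^\top+(\hat\theta-\theta_*)Q_N. \tag{8}$$
Fix constants $\mu,\bar\tau>0$. Let $\mathcal A$ be the event that $G_j\succeq L\mu I$ and $\operatorname{tr}G_j^{-1}\le\bar\tau/L$ for all $j$. Put
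$$\Lambda=d\log(1+Tb_z^2/\mu),\qquad v=N\bar\tau/L.$$
On $\mathcal A$ we have $V\succeq W_N\succeq\mu I$, and Lemma 3.6 gives
$$\sum_t\|h_t\|^2\le v,\qquad\|V^{-1/2}Q_N\|_F^2\le v/\sqrt N,\qquad N_+\ge N-2\Lambda\sqrt N. \tag{9}$$

*The first term of (8).* Let $h_t'=h_t\mathbf 1\{\sum_{s\le t}\|h_s\|^2\le v\}$. These vectors are $\mathcal F_t$-measurable, equal $h_t$ on $\mathcal A$, and always satisfy $\sum\|h_t'\|^2\le v$. Set $\zeta=v^{-1/2}\|\sum w_th_t'^\top\|_F$. Orthogonality of martingale differences and Lemma 3.8 give
$$\mathbb E\zeta^2\le\operatorname{tr}\Sigma_w,\qquad\mathbb P\big(\zeta>w_{\max}\sqrt{2\log(2/\delta)}\big)\le\delta. \tag{10}$$

*The second term of (8).* Let $\mathcal B$ be the event of Lemma 3.7 with $\lambda=\mu$. It does not depend on $\bar\tau$. On $\mathcal A\cap\mathcal B$, (7) gives
$$\|(\hat\theta-\theta_*)V^{1/2}\|_F^2\le w_{\max}^2(2\Lambda+8\log(1/\delta)).$$
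Combine this with (8), (9) and $T\le(N+2)L$. If $\sqrt N\ge4\Lambda$, then on $\mathcal A\cap\mathcal B$,
$$\|\check\theta-\theta_*\|_F\le\frac{\sqrt{1+2/N}}{1-2\Lambda/\sqrt N}\sqrt{\frac{\bar\tau}T}\left(\zeta+w_{\max}\sqrt{\frac{2\Lambda+8\log(1/\delta)}{\sqrt N}}\right). \tag{11}$$

*Part (a).* Take $\mu=1/(24\kappa)$ and $\bar\tau=16\tau_0$. Lemma 3.4 and a union bound over at most $T$ blocks give $\mathbb P(\mathcal A)\ge1-\delta$. Since $\Lambda\lesssim d\log(T\chi)$, the hypothesis on $N$ gives $\sqrt N\ge4\Lambda$. The claim follows from (10) and (11).

*Part (b).* Take $\mu=r$. Let $\mathcal E$ be the intersection of $\mathcal B$ with the event that the conclusion of Lemma 3.5 holds in every block. A union bound gives the required probability.

On $\mathcal E\cap\{\hat p\le p\}$, the gain attached to each block satisfies $\operatorname{tr}\Gamma_K\le(1+\epsilon)p$. So this event, if nonempty, is contained in $\mathcal A$ with $\bar\tau=(1+\epsilon)\tau((1+\epsilon)p)$.

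The hypothesis on $N$ gives $\sqrt N\ge\epsilon^{-2}(4\Lambda+8\log(1/\delta))$. Thus the square of the right side of (11) is at most
$$(1+C\epsilon)(\zeta+\epsilon w_{\max})^2\,\bar\tau/T.$$
Take expectations, using (10) and $\operatorname{tr}\Sigma_w\le w_{\max}^2$. ∎

### 3.2 Proof of Lemma 3.4

**Preparations.** Write $D_\eta=\operatorname{diag}(0,\Sigma_\eta)$. Let $\alpha\in\{1/2,1\}$, $\epsilon\in(0,1]$ and $r=\epsilon/(24\kappa)$. Suppose that $\Gamma\succeq0$, $\operatorname{tr}\Gamma\le b_z^2$, and
$$\Gamma_{xx}+rI\succeq\alpha\Sigma_w,\qquad\Gamma+rI\succeq\alpha D_\eta. \tag{12}$$
Since $r\le\epsilon\sigma_w^2/24$, the matrix $X=\Gamma_{xx}$ is at least $\sigma_w^2I/4$. Write $\Gamma=\Phi(X,K,S)$, with $K=\Gamma_{ux}X^{-1}$ and $S=\Pi\Gamma\Pi^\top$.

From $KXK^\top\preceq\Gamma_{uu}$ we obtain $\|K\|_F^2\le4b_z^2/\sigma_w^2$. Hence $\|\Pi\|^2\le1+\|K\|^2\le5\kappa\sigma_\eta^2$. The second inequality in (12) now yields
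$$S\succeq\alpha\Sigma_\eta-5r\kappa\sigma_\eta^2I\succeq(\alpha-\epsilon/4)\Sigma_\eta\succeq\sigma_\eta^2I/4. \tag{13}$$
By (3),
$$\|\Gamma^{-1}\|\le\frac4{\sigma_w^2}+20\kappa\le24\kappa,\qquad\operatorname{tr}\Gamma^{-1}\le\frac{4n}{\sigma_w^2}+\frac{4(m+\|K\|_F^2)}{\sigma_\eta^2}\le16\tau_0. \tag{14}$$

**Verification of (12).** Take $\alpha=1/2$ and $\epsilon=1$. Both $x_t$ and $z_t$ have the form $y_t+D\xi_t$:

- For $x_t$, take $y_t=\theta_*z_{t-1}$, $\xi_t=\Sigma_w^{-1/2}w_{t-1}$ and $D=\Sigma_w^{1/2}$, and condition on $\mathcal F_{t-1}$.
- For $z_t$, take $y_t=\tilde z_t$, $\xi_t=\Sigma_\eta^{-1/2}\eta_t$ and $D=[0,\Sigma_\eta^{1/2}]^\top$, and condition on $\mathcal F_t^-$.

In both cases $y_t$ is predictable with $\|y_t\|\le b_z$. The $\xi_t$ are i.i.d. with identity covariance and norm at most $\beta$. In the notation of Lemma 3.7, with $\lambda=rL$,
$$\lambda I+\sum(y_t+D\xi_t)(y_t+D\xi_t)^\top=(U+DZ^\top)U^{-1}(U+ZD^\top)+D\Big(\sum\xi_t\xi_t^\top-M\Big)D^\top .$$
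The first term on the right is positive semidefinite.

The matrix Chernoff inequality (Tropp, 2012) applies to a sum of independent positive semidefinite $q\times q$ matrices, each of norm at most $\beta^2$. If the sum has mean $LI$, it is at least $\frac34LI$ except with probability $qe^{-L/(32\beta^2)}$. We use this for $\sum\xi_t\xi_t^\top$. Also, except with probability $2\delta$, Lemma 3.7 gives
$$\|M\|\le6d\log(1+24\chi^2)+24\beta^2\log(d/\delta)\le L/4.$$
So the second term is at least $\frac L2DD^\top$, which proves (12). ∎

### 3.3 Proof of Lemma 3.5

Let $\mathcal G_r$ be the compact set of matrices $\Gamma\succeq0$ satisfying
$$\operatorname{tr}\Gamma\le b_z^2,\qquad\Gamma+rI\succeq D_\eta,\qquad\Gamma_{xx}+rI\succeq\theta_*\Gamma\theta_*^\top+\Sigma_w .$$
The policy does not appear in this definition.

**Step 1: the empirical covariance lies in $\mathcal G_r$.** Let $0<r\le b_z^2$. The sequences
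$$z_tz_t^\top-\tilde z_t\tilde z_t^\top-D_\eta\qquad\text{and}\qquad x_{t+1}x_{t+1}^\top-\theta_*z_tz_t^\top\theta_*^\top-\Sigma_w$$
are martingale differences with Frobenius norm at most $2b_z^2$. By Lemma 3.8, both block averages have norm at most $r/2$ with probability at least $1-\delta$. Replacing the average of $x_{t+1}x_{t+1}^\top$ by that of $x_tx_t^\top$ changes it by at most $b_z^2/L\le r/2$ in spectral norm. Thus $\Gamma\in\mathcal G_r$.

**Step 2: extracting a gain.** Suppose $\Gamma=\Phi(X,K,S)\succeq0$ and, for some $\gamma>0$,
$$S\succeq\gamma\Sigma_\eta,\qquad X\succeq\theta_*\Gamma\theta_*^\top+\gamma\Sigma_w.$$
Since $\theta_*\Gamma\theta_*^\top=FXF^\top+B_*SB_*^\top$, we have $X\succeq FXF^\top+\gamma\Omega$. If $v$ is a left eigenvector of $F$ with eigenvalue $\lambda$, then (4) gives
$$(1-|\lambda|^2)v^*Xv\ge\gamma v^*\Omega v>0.$$
So $K$ is stabilizing. Iterating the matrix inequality gives $X\succeq\gamma X_K$, and hence $\Gamma\succeq\gamma\Gamma_K$.

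**Step 3: the case $\sigma_w>0$.** Let $r=\epsilon/(24\kappa)$. Every $\Gamma\in\mathcal G_r$ satisfies (12) with $\alpha=1$, so $\Gamma\succeq rI$ by (14). By (13) and $r\le\epsilon\sigma_w^2/24$, Step 2 applies with $\gamma=1-\epsilon/4\ge1/(1+\epsilon)$.

**Step 4: the general case.** Let $\Gamma\in\mathcal G_0$, $X=\Gamma_{xx}$ and $K=\Gamma_{ux}X^\dagger$. The generalized Schur complement of $\Gamma-D_\eta\succeq0$ gives $\Gamma=\Phi(X,K,S)$ with $S\succeq\Sigma_\eta$. By Step 2, $\Gamma\succeq\Gamma_K\succ0$. Therefore $\mathcal G_0$ lies in the open set
$$\mathcal O=\bigcup_{K\text{ stabilizing}}\{\Gamma:(1+\epsilon)\Gamma\succ\Gamma_K\}.$$
The compact sets $\mathcal G_r$ decrease to $\mathcal G_0$, so $\mathcal G_r\subset\mathcal O$ for some $r\in(0,b_z^2]$. On this $\mathcal G_r$, the smallest eigenvalue is bounded away from zero. Decreasing $r$ further gives $\Gamma\succeq rI$.

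Finally, take any stabilizing gains $K_i$ with $\operatorname{tr}\Gamma_{K_i}\le p+1/i$. Every limit point $\Gamma$ of $\Gamma_{K_i}$ lies in $\mathcal G_0$, with $p$ in place of $b_z^2$. Thus $\Gamma\succeq\Gamma_K\succ0$ for some stabilizing $K$ with $\operatorname{tr}\Gamma_K\le p$. So $\operatorname{tr}\Gamma^{-1}$ is finite and at most $\tau(p)$. Applying this to maximizing sequences proves that $\tau$ is finite and right-continuous. ∎

### 3.4 Proof of Lemma 3.6

Fix $j\ge1$. Let $G$ be the sum of $z_tz_t^\top$ over those $t\in\mathcal I_j$ for which the indicator in $h_t$ equals one. Then $\operatorname{tr}(P_jG)\le1$, which implies $GP_jG\preceq G$. Also, $G=G_j$ when $a_j=1$.

Set $H=P_jQ_{j-1}$ and $Y=a_jG_j^{-1}$. For either value of $a_j$,
$$Q_j=Q_{j-1}+G(Y-H),\qquad\sum_{t\in\mathcal I_j}h_th_t^\top=H^\top GH,\qquad YGY=a_jG_j^{-1}.$$
Since $P_{j+1}\preceq P_j$,
$$\begin{aligned}Q_j^\top P_{j+1}Q_j-Q_{j-1}^\top P_jQ_{j-1}&\preceq H^\top G(Y-H)+(Y-H)^\top GH+(Y-H)^\top G(Y-H)\\&=YGY-H^\top GH .\end{aligned}$$
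Summing over $j$ gives the first claim.

If $a_j=0$, then
$$\det W_j/\det W_{j-1}\ge1+\operatorname{tr}(W_{j-1}^{-1}G_j)>1+N^{-1/2}.$$
The second claim follows because $\log(1+N^{-1/2})\ge1/(2\sqrt N)$. ∎

## 4. Applications to safe learning for constrained LQR

Suppose $\theta_*$ lies in a known compact convex set $\Theta_0$, and the controller keeps states and inputs in bounded sets despite the excitation. Tube-based RMPC is designed for this purpose; see Li et al. (2023, Section 4). Let $\tilde\theta$ be the Frobenius projection of $\check\theta$ onto $\Theta_0$. Because our bounds are in Frobenius norm, this projection costs no dimension factor.

**Corollary 4.1.** *Theorem 3.1 holds for $\tilde\theta$. With $L=\lceil\sqrt T\rceil$,*
$$\limsup_{T\to\infty}\ \sup_\pi\ T\,\mathbb E\|\tilde\theta-\theta_*\|_F^2\le\operatorname{tr}\Sigma_w\cdot\tau(b_z^2),$$
*where $\pi$ ranges over all policies satisfying Assumption 2.1. If $\sigma_w>0$, the supremum may also include $\theta_*\in\Theta_0$, with $\tau_0$ in place of $\tau(b_z^2)$.*

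*Proof.* The projection does not increase the Frobenius error. Apply Theorem 3.1(b) with $p=b_z^2$ and $\delta=T^{-2}$; its conditions hold for all large $T$. The complement of $\mathcal E$ contributes at most $\operatorname{diam}(\Theta_0)^2/T^2$ to the risk. Let $T\to\infty$ and then $\epsilon\downarrow0$, using right-continuity of $\tau$. If $\sigma_w>0$, then $r$ does not depend on $\theta_*$, and $\tau((1+\epsilon)b_z^2)\le(1+\epsilon)\tau_0$. ∎

The next result says when enlarging the safe set can harm identification without limit.

**Corollary 4.2.** *Let $\sigma_w>0$ and let $(A_*,B_*)$ be stabilizable.*

*(a) If $m=1$ and $(A_*,B_*)$ is controllable, then $\sup_p\tau(p)<\infty$. So the limit in Corollary 4.1 is bounded independently of $b_z$.*

*(b) In every other case there is $c_*>0$, depending on the system and the noises, with the following property. For all large $b_z$, some stabilizing gain satisfies $\operatorname{tr}\Gamma_K^{-1}\ge c_*b_z^2$ and, from $x_0=0$, keeps $\|z_t\|\le b_z$ for all systems near $\theta_*$. For noise as in Theorem 3.3(a), no estimator can then avoid the factor $b_z$.*

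*Proof.* (a) For a controllable single-input pair, the map from $K$ to the coefficients of the characteristic polynomial of $A_*+B_*K$ is an affine bijection. Monic polynomials with all roots in the unit disk have bounded coefficients. So the stabilizing gains form a bounded set, and (5) applies.

(b) We first find a stabilizing $K_0$ and unit vectors $f,g$ such that $F=A_*+B_*K_0$ satisfies $f^\top F^iB_*g=0$ for all $i\ge0$.

- If the pair is uncontrollable, take $f$ orthogonal to its controllable subspace.
- If $B_*$ has a nontrivial kernel, take $g$ in it.
- Otherwise the pair is controllable and $\operatorname{rank}B_*=m\ge2$. The Brunovský (1970) normal form gives $K_0$ for which $F$ is nilpotent with $m$ Jordan blocks. Then $F^{n-1}=0$, so for any $g$ the vectors $F^iB_*g$ span a proper subspace. Take $f$ orthogonal to it.

For $s\ge1$, put $K_s=K_0+sgf^\top$ and $E=B_*gf^\top$. Since $f^\top F^iE=0$ and $EF^iE=0$,
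$$(F+sE)^k=F^k+s\sum_{i+j=k-1}F^iEF^j,\qquad f^\top(F+sE)^k=f^\top F^k .$$
Thus $K_s$ is stabilizing, $\sup_t\|x_t\|=O(s)$ and $\sup_t|f^\top x_t|=O(1)$. It follows that $\sup_t\|z_t\|\le C_*s$ for a deterministic $C_*$ independent of $s$. By exponential stability, the bound $2C_*s$ holds on a neighborhood of $\theta_*$. Take $s=b_z/(2C_*)$ and use the lower bound in (5). ∎

## 5. Numerical example

We evaluate the bounds on the scalar example of Li et al. (2023); no simulation is involved. There $A_*=1.2$, $B_*=0.9$, $w_t$ is uniform on $[-1,1]$, $\eta_t=\pm\sigma_\eta$, and $b_z^2=200$. Without its logarithm and absolute constant, the square of (2) equals $32400/(\sigma_\eta^2T)$.

The stabilizing gains form the interval $(-22/9,-2/9)$. By (5) and Corollary 4.1, every safe policy satisfies
$$\limsup_{T\to\infty}T\,\mathbb E\|\tilde\theta-\theta_*\|_F^2\le1+\frac{2.33}{\sigma_\eta^2}.$$
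This asymptotic bound remains valid however much the constraint sets are enlarged.

## 6. Conclusion

Over a long enough block, any bounded policy produces a covariance that nearly dominates that of a stabilizing linear policy. Predictable weights turn this into an error bound with no asymptotic loss, and yield the minimax rate. Least squares can lose a factor $\sqrt{d\log\chi}$.

Our lower bounds concern the leading term as $T\to\infty$, and we do not claim that the sample requirements in Theorem 3.1 are optimal. For singular process noise, the constant $r$ comes from compactness. Finding an explicit value, and the optimal sample requirements, remain open.

## Appendix A. Proofs of Lemmas 3.7 and 3.8

**Proof of Lemma 3.7.** We combine the quadratic-form recursion of Lai and Wei (1982) with the trace-exponential method of Ahlswede and Winter (2002). By scaling, assume $R=1$. Let $U_t,Z_t,M_t$ be formed from the first $t$ terms, and define the predictable quantities
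$$\ell_t=y_t^\top U_t^{-1}y_t,\qquad g_t=\sqrt{1-\ell_t},\qquad f_t=g_tZ_{t-1}^\top U_{t-1}^{-1}y_t.$$
Since $1-\ell_t=\det U_{t-1}/\det U_t$, we have $\sum\ell_t\le\Lambda$. The Sherman–Morrison formula gives
$$\begin{aligned}\Delta_t:=M_t-M_{t-1}&=\ell_t\xi_t\xi_t^\top+g_t\xi_tf_t^\top+g_tf_t\xi_t^\top-f_tf_t^\top\\&=\xi_t\xi_t^\top-(g_t\xi_t-f_t)(g_t\xi_t-f_t)^\top.\end{aligned} \tag{15}$$
By Hoeffding's lemma, $\exp\big(\sum_{s\le t}(\frac12g_sf_s^\top\xi_s-\frac18\|f_s\|^2)\big)$ is a supermartingale. Take traces in (15) and apply Markov's inequality. With probability at least $1-\delta$,
$$\operatorname{tr}M+\tfrac12\sum\|f_t\|^2\le\Lambda+4\log(1/\delta). \tag{16}$$

Let $\Delta_t'=\Delta_t$ if $\|f_t\|\le1$, and $\Delta_t'=\xi_t\xi_t^\top$ otherwise. By (15), $\Delta_t\preceq\Delta_t'\preceq I$. Write $\mathbb E_t$ for expectation given the past. If $\|f_t\|\le1$, apply $(\sum_{i=1}^4X_i)(\sum_{i=1}^4X_i)^\top\preceq4\sum X_iX_i^\top$ to the four terms in (15). This gives
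$$\mathbb E_t\Delta_t\preceq\nu\ell_tI-f_tf_t^\top,\qquad\mathbb E_t\Delta_t^2\preceq4\nu(\ell_t+\|f_t\|^2)I+8f_tf_t^\top .$$
If $\|f_t\|>1$, both $\mathbb E_t\Delta_t'$ and $\mathbb E_t(\Delta_t')^2$ are at most $\nu I$. Using $e^x\le1+x+x^2$ for $x\le1$, we obtain in both cases
$$\mathbb E_te^{\Delta_t'/8}\preceq e^{\nu(\ell_t+\|f_t\|^2)/4}I .$$
By the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, the process
$$\exp\Big(-\frac\nu4\sum_{s\le t}(\ell_s+\|f_s\|^2)\Big)\operatorname{tr}\exp\Big(\frac18\sum_{s\le t}\Delta_s'\Big)$$
is a supermartingale starting at $q$. So with probability at least $1-\delta$,
$$\|M\|\le2\nu\sum(\ell_t+\|f_t\|^2)+8\log(q/\delta).$$
Insert (16) and use $\nu\le1$. ∎

**Proof of Lemma 3.8.** The function $s\mapsto\cosh(\lambda\sqrt s)$ is convex and increasing on $[0,\infty)$. For fixed $x$,
$$\|x+\xi_t\|^2\le\|x\|^2+c_t^2+2x^\top\xi_t.$$
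The right side lies between $(\|x\|-c_t)^2$ and $(\|x\|+c_t)^2$, and its conditional mean is their midpoint. Hence
$$\mathbb E_t\cosh(\lambda\|x+\xi_t\|)\le\cosh(\lambda\|x\|)\cosh(\lambda c_t)\le\cosh(\lambda\|x\|)e^{\lambda^2c_t^2/2}.$$
The resulting supermartingale gives $\mathbb P(\|\sum\xi_t\|\ge a)\le2e^{-\lambda a+\lambda^2v/2}$. Take $\lambda=a/v$. ∎

## Appendix B. Proof of Theorem 3.3

**Part (a).** We use the van Trees argument (Gill and Levit, 1995). Choose a smooth prior with finite Fisher information $\mathcal J_0$, supported in a small closed ball in $\mathcal U$ around $\theta_*$ on which $K$ is stabilizing. By projection, we may assume that $\bar\theta$ takes values in this ball.

Given the excitations, the states have density $\prod_t\psi^2(x_{t+1}-\theta z_t)$. The score is a sum of martingale differences. So the Fisher information for $\operatorname{vec}\theta$ is $\sum_t\mathbb E_\theta[z_tz_t^\top]\otimes\mathcal J$.

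Let $s$ be the gradient in $\operatorname{vec}\theta$ of the logarithm of the joint density of parameter and data. Let $e=\operatorname{vec}(\bar\theta-\theta)$. Integration by parts gives $\mathbb E[es^\top]=I$. By the matrix Cauchy–Schwarz inequality,
$$\mathbb E[ee^\top]\succeq\Big(\mathcal J_0+\sum_{t<T}\mathbb E[z_tz_t^\top]\otimes\mathcal J\Big)^{-1}.$$
On the ball, $T^{-1}\sum_t\mathbb E_\theta[z_tz_t^\top]$ converges uniformly to the stationary covariance, which is continuous in $\theta$. Let $T\to\infty$ and then shrink the ball. Then $T$ times the right side tends to $\Gamma_K^{-1}\otimes\mathcal J^{-1}$, and taking traces proves (a).

The same argument gives the lower bound $(\mathcal J^{-1})_{ii}(\Gamma_K^{-1})_{jj}$ for the squared error in entry $(i,j)$.

**Part (b).** Fix a symmetric scalar density $\psi_0^2$ of variance one, where $\psi_0$ is $C^1$ and supported in $[-2,2]$. Let $v_t\in\mathbb R^n$ have independent coordinates with this density. Set $s=w_{\max}/4\ge\sigma_w$ and
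$$w_t=\operatorname{diag}(s,\sigma_w,\dots,\sigma_w)v_t.$$
Then $\|w_t\|^2\le4s^2+4n\sigma_w^2\le w_{\max}^2$. Let $\eta_t/\sigma_\eta$ consist of independent random signs.

Take $\theta_*=0$ and $K=ke_1e_2^\top$, where $k=b_z/(8\sigma_w)$ and $e_i$ denotes a coordinate vector. At $\theta_*$,
$$\|z_t\|\le w_{\max}+b_z/4+\sigma_\eta\sqrt m\le b_z/2.$$
By induction, $\|z_t\|\le b_z$ whenever $\|\theta\|\le1/(2+2k)$.

The matrix $\mathcal J$ is diagonal, with $(\mathcal J^{-1})_{11}\asymp w_{\max}^2$. By (3),
$$\operatorname{tr}\Gamma_K^{-1}\ge\frac{n-1}{\sigma_w^2}+\frac{m+k^2}{\sigma_\eta^2}\ge\frac{\tau_0}{64},\qquad(\Gamma_K^{-1})_{22}\ge\frac{k^2}{\sigma_\eta^2}=\frac\kappa{64}.$$
Apply part (a) and its version for entry $(1,2)$.

**Part (c).** Keep this system and these noises. Put
$$J=\Big\lfloor\log_2\frac{b_z^2}{256n\sigma_\eta^2}\Big\rfloor.$$
Under the hypotheses, $J\ge\log_2(b_z/\sigma_\eta)\ge\frac12\log_2\chi$. By choosing $C$, we can also make $J$ exceed any given absolute constant. Let $t_j=2^jT_0$ and $T=t_J$. We will send $T_0\to\infty$.

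*The policy.* Let $\rho_t=(x_t^{(3)},\dots,x_t^{(n)})^\top/\sigma_w$ and
$$Z_j=T^{-1/2}\sum_{t<t_j}\rho_tv_t^{(1)}.$$
This vector is known at time $t_j$, because $v_t^{(1)}=x_{t+1}^{(1)}/s$. For $1\le j\le J$, set
$$f_j=Z_{j-1}/\|Z_{j-1}\|,\qquad c_j=\sqrt{T/(Jt_{j-1})}.$$
Define vectors $\alpha_t$ recursively, writing $\bar\alpha_j$ for their average over $t<t_j$:
$$\alpha_t=0\quad(t<t_0),\qquad\alpha_t=\bar\alpha_{j-1}+c_jf_j\quad(t_{j-1}\le t<t_j).$$
Set $\alpha_t=0$ for $t\ge T$, and use the policy
$$\tilde u_t=\big(kx_t^{(2)}+\sigma_\eta\alpha_t^\top\rho_t\big)e_1.$$
We have $\|\alpha_t\|\le\sum_jc_j\le4\cdot2^{J/2}$ and $\|\rho_t\|\le2\sqrt n$. So the added input is at most $b_z/2$, and Assumption 2.1 holds.

*Two identities.* Since $\bar\alpha_j=\bar\alpha_{j-1}+c_jf_j/2$, induction over the phases gives
$$\frac1T\sum_{t<T}\|\alpha_t-\bar\alpha_J\|^2=\sum_{j=1}^J\frac{t_{j-1}c_j^2}{2T}=\frac12, \tag{17}$$
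$$\frac1{\sqrt T}\sum_{t<T}(\alpha_t-\bar\alpha_J)^\top\rho_tv_t^{(1)}=\sum_{j=1}^J\frac{c_j}2\Big(f_j^\top(Z_j-Z_{j-1})-\|Z_{j-1}\|\Big). \tag{18}$$

*The regression.* Consider the first row of $\hat\theta$, whose response is $sv_t^{(1)}$. Replace the regressor $u_t^{(1)}$ by
$$g_t=(u_t^{(1)}-kx_t^{(2)})/\sigma_\eta=\varepsilon_t+\alpha_t^\top\rho_t,\qquad\varepsilon_t=\eta_t^{(1)}/\sigma_\eta.$$
Let $\hat\gamma$ and $\hat\gamma_2$ be the fitted coefficients of $g_t$ and $x_t^{(2)}$ in these coordinates. Then $\hat A_{12}=\hat\gamma_2-k\hat\gamma/\sigma_\eta$.

Within each phase, the regressors are bounded linear functions of the i.i.d. vectors $(v_{t-1},\eta_t)$, apart from the negligible term $t=0$. Apply the law of large numbers phase by phase. Up to $o_{\mathbb P}(1)$, the normalized Gram matrix consists of one block for $(g_t,\rho_t)$ and a diagonal block for the other regressors.

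In the first block, $\rho_t$ has second moment $I$ and cross moment $\bar\alpha_J$ with $g_t$. By (17), the Schur complement for $g_t$ is $3/2$. The regressor-response sums are $O_{\mathbb P}(\sqrt T)$. Block inversion and (18) therefore give
$$\sqrt T\,\hat\gamma=\frac{2s}3(Y-R)+o_{\mathbb P}(1),$$
where
$$R=\frac12\sum_jc_j\|Z_{j-1}\|,\qquad Y=\frac1{\sqrt T}\sum_{t<T}\varepsilon_tv_t^{(1)}+\frac12\sum_jc_jf_j^\top(Z_j-Z_{j-1}).$$
Orthogonality gives $\mathbb EY^2=5/4$, so $\mathbb P(|Y|>4)\le5/64$. Also, $\sqrt T\hat\gamma_2$ converges in law to $\mathcal N(0,s^2/\sigma_w^2)$. Hence $\mathbb P(\sqrt T|\hat\gamma_2|>\bar w)\le1/16+o(1)$.

By the martingale central limit theorem, each $\sqrt J\,c_jZ_{j-1}$ converges in law to $\mathcal N(0,I_{n-2})$. For a small absolute constant $c_0$, its norm is below $c_0\sqrt n$ with probability at most $1/20+o(1)$. By Markov's inequality, at least half of these $J$ norms are at least $c_0\sqrt n$, with probability at least $9/10-o(1)$. In that case $R\ge c_0\sqrt{nJ}/4$.

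Consequently, for all large $T_0$, with probability at least $1/2$,
$$\sqrt T\,|\hat A_{12}|\ge\frac{b_z\bar w}{48\sigma_\eta}\Big(\frac{c_0}4\sqrt{nJ}-5\Big)-\bar w\ \gtrsim\ \frac{b_z\bar w}{\sigma_\eta}\sqrt{d\log\chi}.$$
The last step uses that $J$ is large, $b_z\ge\sigma_\eta$, $d\le2n$ and $J\gtrsim\log\chi$. ∎
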